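\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{bm}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Refined Barrier Bound for Finite-Time Reach-Avoid Probabilities of Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Xue, Ong, Wagner, and Wang showed that a single barrier function, bounded only from above, can certify a lower bound on a finite-time reach-avoid probability. Their theorem concerns stochastic differential equations with locally Lipschitz coefficients of linear growth, an open and possibly unbounded safe set, and a closed target set. This paper gives a short proof of that theorem in the same setting. One change of variables produces a nonnegative local martingale that ends at or above a fixed level on every failing trajectory, and the bound is then Markov's inequality. The proof needs no Gr\"onwall inequality, no generator of an absorbed process, and no growth condition on the barrier function. It also shows that one of the four barrier constraints and the sign restriction on the rate parameter can be dropped. An example shows that the constant in the bound is optimal.
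\end{abstract}

\begin{keyword}
Stochastic Systems, Reach-avoid Probabilities, Barrier Conditions, Supermartingales
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A system with a deadline can fail its task in two ways: it can leave its safe set, or it can run out of time before reaching its target. Under random disturbances, finite-time reach-avoid verification asks for a guaranteed lower bound on the probability that neither happens. Barrier functions give such guarantees through pointwise inequalities, which semidefinite programming can often check.

\citet{xue2025refined} recently obtained a barrier condition for stochastic differential equations (SDEs) that uses one function $v\leq 1$ and two scalars $\alpha\geq 0$ and $\beta>-\alpha$. Since $v$ need not be bounded from below, polynomials can be used on unbounded safe sets. This result, their Theorem~2, is the main theorem proved in that paper. Its proof applies Dynkin's formula to a process absorbed at the boundary, solves the resulting integral inequality by Gr\"onwall's inequality, and estimates the remaining integrals with a monotonicity lemma.

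In this work, we prove the theorem by passing from $v$ to
\[
B(t,\bm{x})=e^{-\alpha t}\big(1-v(t,\bm{x})\big)+(\alpha+\beta)\int_0^t e^{-\alpha s}\,ds.
\]
The barrier constraints make $B$ a nonnegative supermartingale along trajectories, up to the time at which the task is decided. Both kinds of failure leave $B$ at or above the value that its second term takes at the deadline. One application of Markov's inequality therefore gives the bound.

Our contribution is this proof and the weaker hypotheses that it needs. The setting is that of \citet{xue2025refined}: locally Lipschitz coefficients of linear growth, an open safe set, a closed target set, and $v$ of class $C^{1,2}$. We obtain the same bound without their differential constraint on the boundary of the target, and for all real $\alpha,\beta$ with $\alpha+\beta>0$. The only tools are It\^o's formula, Fatou's lemma, and Markov's inequality. Their paper also states a discrete-time safety bound and refers to \citet{chen2025} for its proof. We write that argument out for completeness and claim no new idea for it.

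\textbf{Related Work}.
Bounding probabilities by nonnegative supermartingales is the method of stochastic Lyapunov functions \citep{kushner1967,khasminskii2012}, which \citet{prajna2007} brought to barrier certificates. We discuss the finite-horizon work closest to ours.

\subsubsection{Discrete-time Systems}
\citet{chen2025} derive barrier conditions by comparing affine images of a certificate with the iterates of a dynamic programming operator. They observe that these images are monotone in time, so that only the first and the last need to be constrained. Their argument, with the inequalities reversed, gives Theorem~1 of \citet{xue2025refined}.

\subsubsection{Continuous-time Systems}
The ingredients of our proof are classical. Turning an affine drift inequality into a supermartingale, by an exponential weight and a deterministic correction, goes back to \citet[Chapter~III]{kushner1967}. It underlies the safety bounds of \citet{steinhardt2012} and \citet{santoyo2021}. \citet{feng2020} bound reachability probabilities from above using time-dependent supermartingales that are nonincreasing in time on the boundary, and \citet{neustroev2025} use supermartingales for reach-avoid specifications. When $\alpha=0$ and there are no unsafe states, our argument reduces to the Lyapunov estimate of a mean hitting time \citep[Chapter~3]{khasminskii2012} followed by Markov's inequality.

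The finite-time lower bounds of \citet{xue2024exit,xue2026framework} precede the theorem studied here. Among later papers, \citet{xue2026occupation} bound occupation-time probabilities on bounded safe sets by splitting the expectation of an exponentially weighted barrier over success and failure, which is close in spirit to our proof. For uniformly elliptic systems on smooth bounded domains, \citet{xue2026reach,xue2026safety} gives necessary and sufficient conditions for infinite-horizon reach-avoid and finite-horizon safety specifications that hold with a strict margin. The first of these two papers obtains sufficiency by quoting the time-independent case of the theorem. We know of no earlier proof of the full theorem other than the original one.

\section{Preliminaries}
\label{sec:pre}
This section fixes the setting and recalls the result to be proved. We write $\overline{A}$, $\partial A$, and $1_A$ for the closure, boundary, and indicator function of a set $A$, and $s\wedge t=\min\{s,t\}$. The class $C^{1,2}$ consists of the continuous functions on $[0,T]\times\mathbb{R}^n$ whose first derivative in $t$ and first and second derivatives in $\bm{x}$ are continuous.

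\subsection{Problem Statement}

\subsubsection{Discrete-time Systems}
Let $\bm{f}$ be measurable and let $\bm{\theta}(0),\bm{\theta}(1),\dots$ be independent copies of a random vector $\bm{\theta}$. The trajectory from $\bm{x}\in\mathbb{R}^n$ is given by
\begin{equation}
\label{system}
\bm{\phi}^{\bm{x}}(0)=\bm{x},\qquad
\bm{\phi}^{\bm{x}}(l+1)=\bm{f}\big(\bm{\phi}^{\bm{x}}(l),\bm{\theta}(l)\big).
\end{equation}

\begin{problem}
\label{prob:safe}
For a Borel set $\mathcal{X}\subseteq\mathbb{R}^n$, a state $\bm{x}_0\in\mathcal{X}$, and an integer $N\geq 0$, find an upper bound on the safety probability $\mathbb{P}\big(\forall l\leq N.\ \bm{\phi}^{\bm{x}_0}(l)\in\mathcal{X}\big)$.
\end{problem}

\subsubsection{Continuous-time Systems}
Let $\bm{W}$ be a standard $k$-dimensional Wiener process, and consider
\begin{equation}
\label{SDE}
d\bm{X}(t)=\bm{b}(\bm{X}(t))\,dt+\bm{\sigma}(\bm{X}(t))\,d\bm{W}(t)
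\end{equation}
with $\bm{X}(0)=\bm{x}_0$.

\begin{assumption}
\label{assump}
The maps $\bm{b}\colon\mathbb{R}^n\to\mathbb{R}^n$ and $\bm{\sigma}\colon\mathbb{R}^n\to\mathbb{R}^{n\times k}$ are locally Lipschitz and grow at most linearly.
\end{assumption}

We use this assumption only to ensure that \eqref{SDE} has a unique solution with continuous paths on $[0,\infty)$. The generator acts on $v\in C^{1,2}$ by
\[
\mathcal{L}v=\frac{\partial v}{\partial t}+\nabla_{\bm{x}}v\cdot\bm{b}
+\frac12\mathrm{tr}\big(\bm{\sigma}^{\top}\nabla^2_{\bm{x}}v\,\bm{\sigma}\big).
\]
We need the following two textbook facts; see, e.g., \citet{karatzas1991}.

\begin{proposition}
\label{prop:ito}
Let Assumption~\ref{assump} hold, let $B\in C^{1,2}$, and let $\tau\leq T$ be a stopping time. For $t\geq 0$, put
\begin{equation}
\label{M}
M(t)=B\big(t\wedge\tau,\bm{X}(t\wedge\tau)\big)-\int_0^{t\wedge\tau}\!\mathcal{L}B\big(s,\bm{X}(s)\big)\,ds.
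\end{equation}
Then (i) $M$ is a continuous local martingale, and (ii) if $M\geq 0$, then $\mathbb{E}[M(T)]\leq B(0,\bm{x}_0)$.
\end{proposition}

Part (i) is It\^o's formula. Part (ii) is Fatou's lemma: for a localizing sequence $\rho_j\uparrow\infty$, we have $\mathbb{E}[M(T)]\leq\liminf_j\mathbb{E}[M(T\wedge\rho_j)]=M(0)$.

\begin{problem}
\label{prob:ra}
Let $T>0$, let the safe set $\mathcal{X}\subseteq\mathbb{R}^n$ be open and possibly unbounded, and let the target set $\mathcal{X}_r\subseteq\mathcal{X}$ be closed. Put $\mathcal{D}=\mathcal{X}\setminus\mathcal{X}_r$ and let $\bm{x}_0\in\mathcal{D}$. Find a lower bound on the probability $\mathbb{P}_{\bm{x}_0}^{[0,T]}$ that, for some $t\in[0,T]$,
\begin{equation}
\label{event}
\bm{X}(t)\in\partial\mathcal{X}_r\quad\text{and}\quad\bm{X}(s)\in\mathcal{X}\ \text{ for all } s\in[0,t].
\end{equation}
\end{problem}

We say that a trajectory \emph{fails} if \eqref{event} holds for no $t\in[0,T]$.

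\subsection{The Existing Barrier-like Condition}
\label{sub:existing}
The condition of \citet{xue2025refined} has four constraints. We group three of them as
\begin{equation}
\label{cond}
\begin{cases}
\mathcal{L}v\geq\alpha v+\beta & \text{on } [0,T]\times\mathcal{D},\\
\frac{\partial v}{\partial t}\geq\alpha v+\beta & \text{on } [0,T]\times\partial\mathcal{X},\\
v\leq 1 & \text{on } [0,T]\times\overline{\mathcal{D}},
\end{cases}
\end{equation}
and list the remaining one separately:
\begin{equation}
\label{target}
\tfrac{\partial v}{\partial t}+\alpha\geq\alpha v\quad\text{on } [0,T]\times\partial\mathcal{X}_r.
\end{equation}

\begin{proposition}
\label{prop:source}
\citep[Theorem~2]{xue2025refined}
Consider Problem~\ref{prob:ra} under Assumption~\ref{assump}. Let $\alpha\geq0$ and $\alpha+\beta>0$, and let $v\in C^{1,2}$ satisfy \eqref{cond} and \eqref{target}. Then, with $v_0=v(0,\bm{x}_0)$,
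\begin{equation}
\label{oldbound}
\mathbb{P}_{\bm{x}_0}^{[0,T]}\geq
\begin{cases}
1+\dfrac{v_0-1}{\beta T}, & \alpha=0,\\[2ex]
\dfrac{e^{\alpha T}(\alpha v_0+\beta)-(\alpha+\beta)}{(\alpha+\beta)(e^{\alpha T}-1)}, & \alpha>0.
\end{cases}
\end{equation}
\end{proposition}

\section{Direct Proofs of the Barrier Bounds}
\label{sec:main}
We first identify the steps of the original proof that can be avoided. We then state the discrete-time bound and prove the continuous-time one.

\subsection{Analysis of the Original Proof of Proposition~\ref{prop:source}}
\label{sub:analysis}
The original proof has three stages.

(A) The trajectory is frozen when it leaves $\mathcal{D}$ and is still followed until time $T$. This requires the generator of the absorbed process, and a differential inequality wherever the process can be frozen. The constraint \eqref{target} enters here.

(B) Dynkin's formula turns these inequalities into an integral inequality for the expectation of $v$. This requires integrability, which is checked there for polynomial $v$.

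(C) The integral form of Gr\"onwall's inequality, which uses $\alpha\geq 0$, leaves a single and a double integral of hitting probabilities. These are estimated by a lemma from \citet{xue2026framework}, and $\alpha=0$ is a separate case.

Our proof stops the trajectory as soon as the task is decided, which removes (A). It works with a nonnegative process, so Fatou's lemma replaces the integrability check in (B). The drift of that process is nonpositive, so there is no integral inequality to solve and (C) disappears.

\subsection{The Bound for Discrete-time Systems}
The next statement is Theorem~1 of \citet{xue2025refined}. It is not used in the rest of this paper.

\begin{theorem}
\label{thm:dis}
Consider Problem~\ref{prob:safe}. Let $\alpha\geq0$, $\beta\in\mathbb{R}$, and $g_l(s)=\alpha^l s+\beta\sum_{i=0}^{l-1}\alpha^i$, where $\alpha^0=1$. If a Borel function $v\colon\mathbb{R}^n\to\mathbb{R}$ satisfies
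\begin{equation}
\label{cond_dis}
\begin{cases}
v(\bm{x})\leq 1_{\mathbb{R}^n\setminus\mathcal{X}}(\bm{x}), & \forall\bm{x}\in\mathbb{R}^n,\\
\mathbb{E}[v(\bm{f}(\bm{x},\bm{\theta}))]\geq\alpha v(\bm{x})+\beta, & \forall\bm{x}\in\mathcal{X},\\
g_N(v(\bm{x}))\leq 1, & \forall\bm{x}\notin\mathcal{X},
\end{cases}
\end{equation}
then $\mathbb{P}\big(\forall l\leq N.\ \bm{\phi}^{\bm{x}_0}(l)\in\mathcal{X}\big)\leq 1-g_N(v(\bm{x}_0))$.
\end{theorem}

The Appendix gives the proof, following \citet{chen2025}.

\subsection{The Bound for Continuous-time Systems}
Put
\[
h(t)=\int_0^t e^{-\alpha s}\,ds,
\]
which is positive for $t>0$ whatever the sign of $\alpha$.

\begin{theorem}
\label{thm:con}
Consider Problem~\ref{prob:ra} under Assumption~\ref{assump}. Let $\alpha,\beta\in\mathbb{R}$ with $\alpha+\beta>0$, and let $v\in C^{1,2}$ satisfy \eqref{cond}. Then
\begin{equation}
\label{bound}
1-\mathbb{P}_{\bm{x}_0}^{[0,T]}\leq\frac{1-v(0,\bm{x}_0)}{(\alpha+\beta)\,h(T)}.
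\end{equation}
\end{theorem}

\begin{pf}
Let $B(t,\bm{x})=e^{-\alpha t}(1-v(t,\bm{x}))+(\alpha+\beta)h(t)$. For $t\in[0,T]$, the three constraints in \eqref{cond} give
\begin{align}
\mathcal{L}B&=e^{-\alpha t}\big(\alpha v+\beta-\mathcal{L}v\big)\leq 0 &&\text{on }\mathcal{D},\label{B1}\\
\tfrac{\partial B}{\partial t}&=e^{-\alpha t}\big(\alpha v+\beta-\tfrac{\partial v}{\partial t}\big)\leq 0 &&\text{on }\partial\mathcal{X},\label{B2}\\
B&\geq(\alpha+\beta)h(t)\geq 0 &&\text{on }\overline{\mathcal{D}}.\label{B3}
\end{align}
Since $\mathcal{D}$ is open and paths are continuous,
\[
\tau=T\wedge\inf\{t\geq0\mid\bm{X}(t)\notin\mathcal{D}\}
\]
is a stopping time, $\bm{X}(t)\in\mathcal{D}$ for $t<\tau$, and $\bm{X}(\tau)\in\overline{\mathcal{D}}$. By \eqref{B1} and \eqref{B3}, the local martingale \eqref{M} satisfies
\[
M(t)\geq B\big(t\wedge\tau,\bm{X}(t\wedge\tau)\big)\geq 0.
\]
Hence $\mathbb{E}[M(T)]\leq B(0,\bm{x}_0)=1-v(0,\bm{x}_0)$.

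Now take a failing trajectory. Then $\bm{X}(\tau)\notin\partial\mathcal{X}_r$, since otherwise \eqref{event} would hold with $t=\tau$. As $\partial\mathcal{D}\subseteq\partial\mathcal{X}\cup\partial\mathcal{X}_r$, either $\tau=T$ or $\bm{X}(\tau)\in\partial\mathcal{X}$. In both cases,
\[
M(T)\geq B\big(\tau,\bm{X}(\tau)\big)\geq B\big(T,\bm{X}(\tau)\big)\geq(\alpha+\beta)h(T).
\]
The middle inequality is trivial in the first case and follows from \eqref{B2} in the second; the last one is \eqref{B3}. Markov's inequality for $M(T)$ gives \eqref{bound}. \qed
\end{pf}

Theorem~\ref{thm:con} contains Proposition~\ref{prop:source}, because \eqref{bound} and \eqref{oldbound} are the same inequality. Indeed, $h(T)=T$ if $\alpha=0$. If $\alpha\neq0$, then $h(T)=(e^{\alpha T}-1)/(\alpha e^{\alpha T})$ and
\[
1-\frac{\alpha e^{\alpha T}(1-v_0)}{(\alpha+\beta)(e^{\alpha T}-1)}
=\frac{e^{\alpha T}(\alpha v_0+\beta)-(\alpha+\beta)}{(\alpha+\beta)(e^{\alpha T}-1)}.
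\]
Taking $v$ independent of $t$ gives the following statement, which contains Corollary~1 of \citet{xue2025refined}.

\begin{corollary}
\label{coro}
Consider Problem~\ref{prob:ra} under Assumption~\ref{assump}, and let $\alpha+\beta>0$. Suppose $v\in C^2(\mathbb{R}^n)$ satisfies $\mathcal{L}v\geq\alpha v+\beta$ on $\mathcal{D}$, $\alpha v+\beta\leq0$ on $\partial\mathcal{X}$, and $v\leq1$ on $\overline{\mathcal{D}}$. Then, for every $T>0$,
\[
\mathbb{P}_{\bm{x}_0}^{[0,T]}\geq 1-\frac{1-v(\bm{x}_0)}{(\alpha+\beta)\,h(T)}.
\]
\end{corollary}

\begin{remark}
\label{rem:beta}
The parameter $\beta$ only sets a scale. In terms of $u=(1-v)/(\alpha+\beta)$, condition \eqref{cond} reads
\begin{equation}
\label{cond_u}
\begin{cases}
\mathcal{L}u-\alpha u\leq-1 & \text{on } [0,T]\times\mathcal{D},\\
\frac{\partial u}{\partial t}-\alpha u\leq-1 & \text{on } [0,T]\times\partial\mathcal{X},\\
u\geq0 & \text{on } [0,T]\times\overline{\mathcal{D}}.
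\end{cases}
\end{equation}
Likewise, \eqref{target} reads $\frac{\partial u}{\partial t}-\alpha u\leq0$, and the right side of \eqref{bound} is $u(0,\bm{x}_0)/h(T)$. None of these involves $\beta$. For fixed $\alpha$, the best bound that the exact constraints allow among polynomials of given degrees is therefore the same for all $\beta>-\alpha$. The same rescaling appears in the converse construction of \citet{xue2026reach}.
\end{remark}

\section{Example}
\label{sec:ex}
The following example can be checked by hand. It shows that the constant in \eqref{bound} is optimal, and that \eqref{cond} does not imply \eqref{target}.

\begin{example}
Consider $dX(t)=\sigma\,dW(t)$ with a constant $\sigma>0$, and let $\mathcal{X}=(0,\infty)$, $\mathcal{X}_r=[1,\infty)$, and $x_0\in\mathcal{D}=(0,1)$. Fix $T>0$, $\alpha\geq0$, and $\beta>-\alpha$. For $\varepsilon\in\{0,1\}$, put
\begin{align*}
r(t,x)&=\frac{2x(1-x)}{\sigma^2}+\varepsilon tx,\\
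u(t,x)&=h(T-t)(1-x)+r(t,x).
\end{align*}
Both functions are nonnegative on $[0,T]\times[0,1]$. Since $h'+\alpha h=1$, on this set we have
\[
\mathcal{L}u-\alpha u=-(1-x)-2+\varepsilon x-\alpha r\leq-1,
\]
and $\frac{\partial u}{\partial t}-\alpha u=-1$ at $x=0$. Thus $u$ satisfies \eqref{cond_u}, and $v=1-(\alpha+\beta)u$ satisfies \eqref{cond}.

At $x=1$ we have $\frac{\partial u}{\partial t}-\alpha u=\varepsilon(1-\alpha t)$. So \eqref{target} holds for $\varepsilon=0$ but fails at $t=0$ for $\varepsilon=1$. The second function is admissible in Theorem~\ref{thm:con} and not in Proposition~\ref{prop:source}.

The process hits $0$ before $1$ with probability $1-x_0$, and every such trajectory fails. Together with \eqref{bound}, this gives, for either value of $\varepsilon$,
\[
1-x_0\leq 1-\mathbb{P}_{x_0}^{[0,T]}\leq(1-x_0)\Big(1+\frac{2x_0}{\sigma^2h(T)}\Big).
\]
The ratio of the outer terms tends to $1$ as $\sigma\to\infty$. Hence, for any fixed $T>0$, $\alpha\geq0$, and $\beta>-\alpha$, the right side of \eqref{bound} cannot be multiplied by a system-independent constant smaller than $1$, even if \eqref{target} is assumed.
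\end{example}

\section{Conclusion}
\label{sec:con}
The finite-time reach-avoid bound of \citet{xue2025refined} is Markov's inequality for one explicit nonnegative local martingale. In their setting, this argument covers every $C^{1,2}$ barrier function, treats all parameters with $\alpha+\beta>0$ at once, and needs no differential constraint on the boundary of the target.

\section*{Appendix}

\textbf{The proof of Theorem~\ref{thm:dis}} (after \citealp{chen2025}):

\begin{pf}
Let $p_l(\bm{x})=\mathbb{P}\big(\exists j\leq l.\ \bm{\phi}^{\bm{x}}(j)\notin\mathcal{X}\big)$. We show by induction that $p_l\geq g_l\circ v$ on $\mathbb{R}^n$ for $0\leq l\leq N$. The case $l=N$ is the theorem, and the case $l=0$ is the first constraint in \eqref{cond_dis}. Assume the claim for some $l<N$.

Let $\bm{x}\notin\mathcal{X}$. Since $g_{j+1}(s)-g_j(s)=\alpha^j(\alpha s+\beta-s)$, the sequence $j\mapsto g_j(s)$ is monotone for each $s$. The first and third constraints then give
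\[
g_{l+1}(v(\bm{x}))\leq\max\{v(\bm{x}),\,g_N(v(\bm{x}))\}\leq1=p_{l+1}(\bm{x}).
\]

Let $\bm{x}\in\mathcal{X}$. The variable $v(\bm{f}(\bm{x},\bm{\theta}))$ is integrable, because it is at most $1$ and its mean is at least $\alpha v(\bm{x})+\beta$. The map $g_l$ is affine and nondecreasing. Conditioning on the first step of \eqref{system}, we obtain
\begin{align*}
p_{l+1}(\bm{x})&=\mathbb{E}\big[p_l(\bm{f}(\bm{x},\bm{\theta}))\big]
\geq g_l\big(\mathbb{E}[v(\bm{f}(\bm{x},\bm{\theta}))]\big)\\
&\geq g_l\big(\alpha v(\bm{x})+\beta\big)=g_{l+1}(v(\bm{x})).
\end{align*}
This completes the induction. \qed
\end{pf}

\end{document}
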